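# Dynamic Fair Division with Hidden Item Sizes: When Comparisons Are as Good as Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive online and must be divided among $n$ additive agents, who can only say which of two items they prefer. Benadè, Halpern and Psomas showed that this restriction costs a constant factor when agents have different value distributions: no algorithm is envy-free and better than $(1+\sqrt5)/4$-Pareto efficient.

We show that the loss can disappear when items differ in size. In our model, a value is the product of a hidden size, common to all agents and bounded away from zero, and an individual taste. Tastes are drawn from an unknown positive Lipschitz density on $[0,1]^n$. For independent, non-identical tastes, we give a polynomial-time algorithm with unbounded memory that is envy-free and $(1-o(1))$-optimal for Nash welfare with high probability. An adaptive adversary may choose the sizes, provided their empirical variance stays above some positive constant, however small. For correlated tastes we obtain the same guarantee when there are finitely many sizes and the two largest each occur a constant fraction of the time. Both guarantees are impossible with equal sizes, and the second does not extend to all continuous size distributions.

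## 1 Introduction

Consider a food bank that must send each donation to a pantry as soon as it arrives. It would like no pantry to envy another, and no other allocation to be much better for everyone. A pantry manager may struggle to put a number on a donation, but can say whether it is better than an earlier one. Are such comparisons enough?

Benadè, Halpern and Psomas [BHP25] introduced this question. When all agents draw values from the same distribution, they achieve envy-freeness and a $1-\varepsilon$ approximation to welfare. They extend this to a common value with i.i.d. noise. For independent agents with different distributions, they achieve envy-freeness with $(1/e-\varepsilon)$-Pareto efficiency, and prove that no algorithm can exceed $(1+\sqrt5)/4\approx0.809$.

The obstacle is that rankings do not reveal intensity. An agent who cares only about her top items gives the same answers as an agent who is nearly indifferent, and an efficient allocation must treat the two differently. This suggests that heterogeneous agents must be asked for cardinal information.

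We show that this conclusion is fragile. Some donations are larger or fresher than others, and this scales their value for every pantry at once. Such a factor appears to make the problem harder, since values become correlated and possibly non-stationary. We prove that it can instead make the cardinal values recoverable from the rankings, even though the factor is never observed.

### 1.1 Our Contribution

Agent $i$ values item $t$ at $v_{i,t}=s_tX_{i,t}$. The *size* $s_t$ lies in $[\sigma,1]$ for some $\sigma>0$ and is chosen by an adaptive adversary. The *taste* vectors $X_t$ are i.i.d. from a *regular* distribution, meaning one with a positive Lipschitz density on $[0,1]^n$. The algorithm knows neither the distribution nor the sizes. Each agent compares item $t$ with at most $\lceil\log_2t\rceil$ earlier items. As in [BHP25], the number of agents and the distribution are fixed while the number of items $T$ grows.

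Our main result (Theorem 7) concerns independent, non-identical tastes. Suppose that the empirical variance of the sizes stays bounded away from zero. Our algorithm then agrees with the full-information competitive equilibrium rule on all but $O(T^{79/80})$ items. With probability one, for all large $T$, its allocation is exactly envy-free and $(1-o(1))$-optimal for Nash welfare, and hence $(1-o(1))$-Pareto efficient.

With equal sizes, a constant loss remains even for regular tastes (Theorem 6). For i.i.d. sizes in $[\sigma,1]$ and independent regular tastes, we therefore get a dichotomy:

> Comparisons suffice for envy-freeness and $(1-o(1))$-Pareto efficiency if and only if the size distribution is not a point mass.

For correlated tastes the change is larger. With equal sizes, no envy-free algorithm is better than $1/n$-Pareto efficient (Theorem 11). With finitely many sizes, the two largest of which each occur a constant fraction of the time, we again achieve $1-o(1)$ (Theorem 12). The table gives the Pareto efficiency compatible with envy-freeness for regular tastes.

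| Tastes | Equal sizes | Finitely many sizes, top two frequent | Variance bounded below |
|---|---|---|---|
| Independent | at most $1-\frac1{4n}$ | $1-o(1)$ | $1-o(1)$ |
| Correlated | at most $1/n$ | $1-o(1)$ | bounded away from $1$ for $n=2$ |

To see why sizes help, imagine that items are either full-size or half-size, and that we can tell which is which. The median half-size item is worth half as much as the median full-size item, and likewise at every other percentile. So we learn the map on an agent's ranks that halves value. Iterating this map carries any two items to the bottom of her ranking while preserving the ratio of their values. At the bottom, rank is nearly proportional to value, so we can read off that ratio.

The main work is to do this when sizes are hidden. We use a second agent's ranking to isolate two sizes statistically. The key fact is that an item of size $s$ is never worth more than $s$.

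### 1.2 Related Work

The closest work is [BHP25]. We use its query model, and its strategy of bounding the number of deviations from an ideal algorithm. Its positive results need weaker distributional assumptions than ours and also cover bounded memory, which we do not.

With cardinal values, envy-freeness and efficiency are compatible with high probability for identical agents [DGK+14] and for independent agents with known distributions [BG22]. Zeng and Psomas [ZP20] treat known correlated distributions, and Halpern, Psomas and Zhang [HPZ26] add incentive constraints. Densities bounded above and below are a common assumption in this literature [MS21, BG22]. Our ideal algorithm is the classical Eisenberg–Gale equilibrium [EG59], which Gao, Peysakhovich and Kroer [GPK21] learn online from numerical values. For the worst-case efficiency of ordinal rules in matching, see [GTV25].

Our techniques have antecedents in analysis and econometrics. The iteration described above is Kœnigs's linearization [Koe84]. Ridder [Rid90] and Abbring and Ridder [AR15] identify unknown monotone transformations from an *observed* multiplicative covariate. Krasnokutskaya [Kra11] identifies a hidden multiplicative factor from *numerical* auction bids. Hu and Schennach [HS08] and D'Haultfœuille and Février [DF15] identify latent variables from three conditionally independent measurements. The latter use supports that move with the latent variable, an idea that we borrow. Our setting requires polynomial rates from the ranks of only two agents, uniformly over adversarial sizes.

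## 2 Preliminaries

There are $n\ge2$ agents with additive valuations $v_i(B)=\sum_{t\in B}v_{i,t}$. In round $t$, an adversary who knows the history chooses $s_t\in[\sigma,1]$. Then $X_t$ is drawn from a regular distribution $D$, independently of the history and of $s_t$, and $v_{i,t}=s_tX_{i,t}$. Regularity requires positivity on the closed cube. We write $f_i$ and $\bar F_i$ for the density and survival function of agent $i$'s taste. Tastes are *independent* if $D$ is a product distribution.

An *ordinal algorithm* sees only each agent's ranking of the items so far, which it can maintain by binary insertion. Ties have probability zero. Each item must be allocated on arrival.

An allocation $A$ is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. It is *$\alpha$-Pareto efficient* ($\alpha$-PO) if no allocation gives every agent $i$ more than $v_i(A_i)/\alpha$. Its *Nash welfare* is $\prod_iv_i(A_i)^{1/n}$. An $\alpha$-approximation to the maximum Nash welfare is $\alpha$-PO.

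A statement holds *eventually* if, with probability one, it holds at all sufficiently large times. It then also holds *with high probability*, that is, with probability tending to one.

Let $\pi_t$ be the empirical distribution of $s_1,\dots,s_t$. We use two conditions on the sizes, each for an unknown constant $\gamma>0$.

- Sizes *vary* if eventually $\mathrm{Var}(\pi_t)\ge\gamma$.
- Sizes are *graded* if they lie in a fixed finite set with at least two elements, and eventually each of its two largest elements has $\pi_t$-mass at least $\gamma$.

Non-constant i.i.d. sizes vary, and they are graded if their support is finite.

Implicit constants, and positive constants denoted $c$, may depend on $n$, $D$, $\sigma$, $\gamma$ and the finite set, but not on time. The notation $\tilde O$ hides powers of $\ln t$. All estimates are for sufficiently large $t$.

## 3 An Ideal Algorithm and Its Ordinal Imitation

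Let $\beta\in\mathbb R_{>0}^n$ minimize $\mathbb E[\max_ib_iX_i]-\sum_i\ln b_i$. A minimizer exists because the first term is at least $\frac1n\sum_ib_i\mathbb E[X_i]$. Say that $i$ *wins* if she maximizes $\beta_iX_i$. Ties have probability zero, so the first-order conditions are

$$\beta_i\,\mathbb E\big[X_i\,\mathbb I[i\text{ wins}]\big]=1\quad\text{for all }i.\tag{1}$$

The *ideal algorithm* gives each item to its winner, who also maximizes $\beta_iv_{i,t}$. A *mistake* is an item given to anyone else. Proofs omitted from the main text appear in the appendix.

**Lemma 1.** *Let $0<\omega<1/2$. If an algorithm eventually has $O(T^{1-\omega})$ mistakes among the first $T$ items, then its allocation is eventually EF and a $1-O(T^{-\omega})$ approximation to the maximum Nash welfare.*

### 3.1 What the Rankings Reveal

Fix a time $t$ and write $\pi=\pi_t$. We describe the past by an auxiliary random item $V=SX$, where $S\sim\pi$ and $X\sim D$ are independent. Let $R_i$ be the CDF of $V_i$, and let $Q_i=R_i(V_i)$, which is uniform on $[0,1]$. The density of $V_i$ is $r_i(v)=\int_{s\ge v}f_i(v/s)s^{-1}d\pi(s)$. Hence

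$$c\,\pi[v,1]\le r_i(v)\le O(1),\qquad r_i\text{ is }O(1)\text{-Lipschitz on }[0,\sigma].\tag{2}$$

Let $\bar s$ be the largest size so far, and let $y_i:[0,1]\to[0,\bar s]$ be the inverse of $R_i$.

Let $\mathcal P=\{0,1/t,\dots,1\}$. For $\tau\le t+1$, let $\hat q_{i,\tau}\in\mathcal P$ be the fraction of the first $t$ items that $i$ ranks weakly below item $\tau$. Define

$$C_{ij}(p,q)=\Pr[Q_i>p,\ Q_j>q],\qquad \hat C_{ij}(p,q)=\tfrac1t\,\#\{\tau\le t:\hat q_{i,\tau}>p,\ \hat q_{j,\tau}>q\}.$$

**Lemma 2.** *Let $\xi=t^{-1/2}\ln t$. Eventually, $|\hat q_{i,\tau}-R_i(v_{i,\tau})|\le\xi$ for all $i$ and $\tau\le t+1$, and $\sup|\hat C_{ij}-C_{ij}|\le\xi$ for all $i\ne j$.*

We assume these bounds from now on.

### 3.2 From Two Sizes to Cardinal Values

A *calibration routine* takes the rankings of the first $t$ items and an agent $i$, and returns two functions $\hat K_+,\hat K_-$ on $\mathcal P$. They should describe where one taste distribution falls in $i$'s ranking at two different sizes. Fix $\theta\in(0,1/5]$ and put $\nu=\nu_t=t^{-\theta}$.

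**Definition 3.** The calibration of $i$ is *$\nu$-accurate* if there are sizes $s_-,s_+$ in the support of $\pi$, and a random variable $Z$ on $[0,1]$ with density between $c$ and $1/c$, such that:

1. $|\hat K_\pm(p)-K_{s_\pm}(p)|\le\nu$ for all $p\in\mathcal P$, where $K_s(p)=\Pr[sZ>y_i(p)]$.
2. $s_+-s_-\ge c$ and $\pi[s_-,1]\ge c$.
3. $\pi[s_+,1]\ge t^{-1/4}$ and $\pi(s_++\nu,1]\le\nu$.

The sizes $s_\pm$ may depend on $i$ and $t$, and the algorithm does not know them.

**Algorithm 1** (allocation of item $t+1$).

1. For each agent $i$, obtain $\hat K_\pm$ from the calibration routine and define
$$\kappa(p)=\min\{p'\in\mathcal P:\hat K_-(p')\le\hat K_+(p)+3\nu\}.$$
Let $k$ be the first index at which the iterate $\kappa^k(1)$ is at most $\sqrt\nu$. For $\tau\le t+1$, set $\hat v_{i,\tau}=\kappa^k(\hat q_{i,\tau})/\kappa^k(1)$.
2. Find $\hat b\in\mathbb R^n_{>0}$ minimizing $\frac1t\sum_{\tau\le t}\max_ib_i\hat v_{i,\tau}-\sum_i\ln b_i$.
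3. Give the item to an agent maximizing $\hat b_i\hat v_{i,t+1}$.

If any step is undefined, or if $k>t$, the item goes to agent 1. Step 2 is the dual of the Eisenberg–Gale program for a linear Fisher market, and is solvable in polynomial time [DPSV08]. Irrational parameters can be rounded throughout.

**Lemma 4.** *If the calibration of $i$ is $\nu$-accurate, then $\hat v_{i,\tau}=\min\{v_{i,\tau}/s_+,1\}+O(\sqrt\nu)$ for all $\tau\le t+1$.*

*Proof.* Drop the index $i$. Put $x(p)=\min\{y(p)/s_+,1\}$ and $\rho=s_-/s_+\in[\sigma,1-c]$. Then $x(1)=1$ and $K_{s_+}(p)=\Pr[Z>x(p)]$.

We first show that $\kappa$ approximately multiplies $x$ by $\rho$. Let $p'$ be the last grid point with $y(p')\le s_-x(p)$. By (2), $r\ge c$ on $[0,s_-]$, so $y(p')\ge s_-x(p)-O(1/t)$. Therefore
$$\hat K_-(p')\le\hat K_+(p)+2\nu+O(1/t).$$
This gives $\kappa(p)\le p'$, and so $y(\kappa(p))\le s_-x(p)$. In the other direction, the definition of $\kappa$ gives
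$$\Pr[Z>y(\kappa(p))/s_-]\le\Pr[Z>x(p)]+5\nu.$$
The density of $Z$ is bounded below, so $y(\kappa(p))\ge s_-x(p)-O(\nu)$. Thus $x(\kappa(p))=\rho x(p)+O(\nu)$. Summing a geometric series, we obtain
$$x(\kappa^m(p))=\rho^mx(p)+O(\nu)\quad\text{uniformly in }m.$$

For $m\ge1$ we have $\kappa^m(p)=R(s_+x(\kappa^m(p)))$. The argument of $R$ lies in $[0,s_-]$, where $R(v)=\Theta(v)$. The stopping rule and $\rho\ge\sigma$ therefore give $\rho^k=\Theta(\sqrt\nu)$ and $k=O(\ln t)$. By (2), $R(v)=r(0)v+O(v^2)$ near zero. Hence
$$\kappa^k(p)=r(0)s_+\rho^kx(p)+O(\nu),\qquad\frac{\kappa^k(p)}{\kappa^k(1)}=x(p)+O(\sqrt\nu).$$

Finally, $x(R(v))=\min\{v/s_+,1\}$, and $x$ is $O(t^{1/4})$-Lipschitz by (2) and condition 3. Replacing $R(v_\tau)$ by $\hat q_\tau$ thus costs $O(t^{1/4}\xi)=O(\sqrt\nu)$. ∎

The estimates are truncated at $s_+$, so the adversary can cause mistakes by sending unusually large items. It cannot do so often, because those items then stop being unusual.

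**Lemma 5.** *If every agent's calibration is eventually $t^{-\theta}$-accurate, then Algorithm 1 eventually has $O(T^{1-\theta/2})$ mistakes among the first $T$ items.*

## 4 Independent Tastes

We first check that regularity alone does not remove the barrier. The proof adapts the indistinguishability argument of [BHP25], whose constant is better but whose hard instances are not regular.

**Theorem 6.** *Suppose all sizes are equal, and let $\alpha>1-\frac1{4n}$. No ordinal algorithm is EF and $\alpha$-PO with high probability for all independent regular tastes.*

Our main result is that any persistent variation in size removes this loss.

**Theorem 7.** *Suppose tastes are independent and regular, and sizes vary. Algorithm 1, with $\theta=1/40$ and Algorithm 2 as its calibration routine, eventually has $O(T^{79/80})$ mistakes. Its allocation is eventually EF and a $1-O(T^{-1/80})$ approximation to the maximum Nash welfare. In particular, for every $\varepsilon>0$ it is EF and $(1-\varepsilon)$-PO with high probability.*

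### 4.1 The Calibration Routine

Fix $i$ and any $j\ne i$. Take $Z=X_i$, so that $K_s(p)=\bar F_i(y_i(p)/s)$. We would like to know
$$J(a,p)=\Pr[R_j(S)>a,\ Q_i>p]=\int_{s>y_j(a)}K_s(p)\,d\pi(s).$$
This describes how $i$ ranks the items whose hidden size exceeds a threshold.

We cannot select items by size, but we can weight them by a signed function $\varphi$ of $j$'s rank. By independence,
$$\Gamma_\varphi(p):=\mathbb E\big[\varphi(Q_j)\,\mathbb I[Q_i>p]\big]=\int w_\varphi(s)K_s(p)\,d\pi(s),\qquad w_\varphi(s):=\mathbb E[\varphi(R_j(sX_j))].\tag{3}$$
We want $w_\varphi$ to act like a step from $0$ to $1$. Making $\varphi$ vanish on $j$'s low ranks forces $w_\varphi=0$ on small sizes. Requiring the weights to preserve the distribution of $i$'s high ranks forces $w_\varphi$ to act like $1$ on large sizes. Both requirements are linear and can be checked from the rankings.

For a function on $[0,1]$, write $\|\cdot\|_1$ for its $L^1$ norm and $\|\cdot\|_V$ for its total variation. A *grid function* has the form $\varphi=\sum_{q\in\mathcal P\setminus\{1\}}c_q\mathbb I[\,\cdot>q]$. For such a function put $\hat\Gamma_\varphi(p)=\sum_qc_q\hat C_{ij}(p,q)$. By Lemma 2,
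$$|\hat\Gamma_\varphi(p)-\Gamma_\varphi(p)|\le\xi\|\varphi\|_V.\tag{4}$$

Let $\delta=t^{-1/6}$, $h=1/\lceil t^{1/18}\rceil$ and $\eta=\sqrt h$. For $a\in[0,1]$ and $b\in\mathcal P$, the linear program $\mathrm{LP}(a,b)$ asks for a grid function that vanishes on $[0,a]$ and satisfies
$$\|\varphi\|_1\le\ln t,\qquad\|\varphi\|_V\le\frac{\ln t}\delta,\qquad|\hat\Gamma_\varphi(p)-(1-p)|\le\frac{\xi\ln t}\delta\quad\text{for all }p\in\mathcal P,\ p\ge b.$$
There are $O(t^2)$ distinct programs, and $\mathrm{LP}(a,1)$ is always feasible.

**Algorithm 2** (calibration for independent tastes).

1. For each $a$, find the least $b$ for which $\mathrm{LP}(a,b)$ is feasible, and let $\varphi_a$ be a solution. Set $\hat J(a,p)=\hat\Gamma_{\varphi_a}(p)$.
2. For $1\le k\le1/h$, set $\hat M_k(p)=\frac1h\int_{(k-1)h}^{kh}\hat J(a,p)\,da$. Set $\hat M_0(p)=1-p$ and $\hat M_{1/h+1}=0$. For $0\le k\le1/h$, set $\hat N_k=\hat M_k-\hat M_{k+1}$.
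3. Call $k$ *heavy* if $\hat N_k(0)\ge h\eta$. Let $k_-$ be the least heavy index, and $k_+$ the greatest heavy index with $\hat M_k(0)\ge\eta$.
4. Return $\hat K_\pm=\hat N_{k_\pm}/\hat N_{k_\pm}(0)$.

### 4.2 Analysis

Multiplication by a regular taste can be inverted at the cost of one derivative. Write $\dot w(s)=sw'(s)$.

**Lemma 8.** *Let $z\in[\sigma/2,1]$, and let $w$ be a Lipschitz function on $[0,1]$ that vanishes on $[0,z]$, with $\dot w$ of bounded variation. For each agent $l$ there is a left-continuous $\psi$, vanishing on $[0,z]$, such that*
$$\mathbb E[\psi(sX_l)]=w(s)\ \text{ for all }s\le1,\qquad\|\psi\|_1=O(\|\dot w\|_1),\qquad\|\psi\|_V=O(\|\dot w\|_V).$$

We use this lemma twice. Applied to $j$, it shows that the program is feasible for a small $b$. Applied to $i$, it shows that every solution of that program is informative.

**Lemma 9.** $\displaystyle\int_0^1\max_{p\in\mathcal P}|\hat J(a,p)-J(a,p)|\,da=\tilde O(\delta)$.

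*Proof.* Fix $a$. Put $z=\max\{y_j(a),\sigma/2\}$ and $z'=ze^\delta$. Let $\Lambda_z$ be the ramp that equals $0$ up to $z$, equals $\delta^{-1}\ln(s/z)$ on $[z,ze^\delta]$, and equals $1$ afterwards. Then $\|\dot\Lambda_z\|_1=O(1)$ and $\|\dot\Lambda_z\|_V\le2/\delta$.

*Feasibility.* Lemma 8 gives $\psi$ with $\mathbb E[\psi(sX_j)]=\Lambda_z(s)$. The function $\varphi^\circ=\psi\circ y_j$ vanishes on $[0,a]$ and satisfies
$$\|\varphi^\circ\|_V=O(1/\delta),\qquad\|\varphi^\circ\|_1=\int|\psi|\,r_j=O(1).$$
Moreover, $w_{\varphi^\circ}=\Lambda_z$ on the support of $\pi$. Recall that $K_s(p)=0$ unless $s>y_i(p)$, and that $\int K_s(p)\,d\pi=1-p$. Thus (3) gives $\Gamma_{\varphi^\circ}(p)=1-p$ for all $p\ge R_i(z')$.

Write $\varphi^\circ=\int\mathbb I[\,\cdot>q]\,d\varphi^\circ(q)$ and round each $q$ up to the grid. This does not increase the variation, and it changes the function by $O(1/(t\delta))$ in $L^1$. By (4), the result is feasible for $\mathrm{LP}(a,b)$, where $b$ is the first grid point at or above $R_i(z')$.

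*Large sizes.* Since the algorithm chooses the least feasible $b$, the function $\varphi_a$ satisfies the last constraint at every grid point $p\ge R_i(z')$. Also, $\Gamma_{\varphi_a}$ is $\|\varphi_a\|_V$-Lipschitz. By (4), $|\Gamma_{\varphi_a}(p)-(1-p)|=\tilde O(\xi/\delta)$ for all real $p\in[R_i(z'),1]$. With $w=w_{\varphi_a}$, this says
$$\Big|\int(w(s)-1)\bar F_i(u/s)\,d\pi(s)\Big|=\tilde O(\xi/\delta)\quad\text{for all }u\ge z'.\tag{5}$$

Fix $p$, put $y=y_i(p)$, and let $m(s)=\Lambda_{z'}(s)K_s(p)$. The function
$$s\,\partial_sK_s(p)=(y/s)f_i(y/s)\,\mathbb I[s>y]$$
has supremum and variation $O(1)$, so $\|\dot m\|_V=O(1/\delta)$. If $z'\ge1$, then $m=0$. Otherwise Lemma 8, applied to agent $i$, gives a representation
$$m(s)=\int_{[z',1)}\bar F_i(u/s)\,d\tilde\psi(u),\qquad\|\tilde\psi\|_V=O(1/\delta).$$
Integrating (5) against $d\tilde\psi$ yields
$$\Big|\int(w(s)-1)\Lambda_{z'}(s)K_s(p)\,d\pi(s)\Big|=\tilde O(\xi/\delta^2)=\tilde O(\delta).\tag{6}$$

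*Sizes near the threshold.* We have $w(s)=0$ for $s\le y_j(a)$. On the support of $\pi$, the conditions $s>y_j(a)$ and $s>z$ are equivalent. Hence $\Gamma_{\varphi_a}(p)-J(a,p)=\int_{s>z}(w(s)-1)K_s(p)\,d\pi(s)$. By (4) and (6),
$$\max_p|\hat J(a,p)-J(a,p)|\le\tilde O(\delta)+\int_{z<s<ze^{2\delta}}(1+|w(s)|)\,d\pi(s).\tag{7}$$
For $s$ in the support of $\pi$, (2) gives
$$|w(s)|\le\int_0^s|\varphi_a(R_j(v))|\frac{f_j(v/s)}s\,dv\le\frac{O(1)}{\pi[s,1]}\int_0^s|\varphi_a(R_j(v))|\,r_j(v)\,dv\le\frac{O(\ln t)}{\pi[s,1]}.$$

A given size $s\ge\sigma$ enters the integral in (7) only when $R_j(se^{-2\delta})<a<R_j(s)$. These $a$ have measure $O(\delta)$. The $k$-th largest of the $t$ sizes has $\pi[s,1]\ge k/t$, so $\int d\pi(s)/\pi[s,1]\le1+\ln t$. Integrating (7) over $a$ proves the lemma. ∎

Lemma 9 holds for every sequence of sizes. Their variation is needed only to ensure that the two windows selected in Step 3 are far apart.

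**Lemma 10.** *If sizes vary, Algorithm 2 is eventually $t^{-1/40}$-accurate.*

*Proof of Theorem 7.* Combine Lemmas 10, 5 and 1. ∎

## 5 Correlated Tastes

We now allow any regular $D$, and again begin with the limits of ordinal algorithms.

**Theorem 11.**

*(i) Suppose all sizes are equal, and let $\alpha>1/n$. No ordinal algorithm is EF and $\alpha$-PO with high probability for all regular tastes.*

*(ii) Let $n=2$. There are $\varepsilon_0>0$ and a continuous distribution on $[1/e,1]$ such that, with sizes i.i.d. from this distribution, no ordinal algorithm is EF and $(1-\varepsilon_0)$-PO with high probability for all regular tastes.*

Part (ii) shows that independence cannot simply be dropped from Theorem 7. It can be dropped for graded sizes.

**Theorem 12.** *Suppose tastes are regular and sizes are graded. Algorithm 1, with $\theta=1/5$ and Algorithm 3 as its calibration routine, eventually has $O(T^{9/10})$ mistakes. Its allocation is eventually EF and a $1-O(T^{-1/10})$ approximation to the maximum Nash welfare.*

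Fix $i$ and $j\ne i$, and walk down $j$'s ranking. At the top, items have the largest size and $X_j\approx1$. At some point, items of the second largest size begin to appear, and they too have $X_j\approx1$. Their arrival causes a jump in the distribution of $i$'s ranks. From the top and from the jump, we see the same conditional taste distribution at two sizes.

**Algorithm 3** (calibration for graded sizes). Let $h=1/\lceil t^{1/4}\rceil$, and let $p$ range over $\mathcal P$.

1. For $1\le k\le1/h$, set $G_k(p)=\big(\hat C_{ij}(p,(k-1)h)-\hat C_{ij}(p,kh)\big)/h$.
2. Let $k$ be the greatest index with $\max_p|G_k(p)-G_{k-2}(p)|\ge1/\ln t$.
3. Set $\hat\lambda=1-\min\{G_{k-3}(p)/G_k(p):G_k(p)\ge1/\ln t\}$.
4. Return $\hat K_+=G_{1/h}$ and $\hat K_-=(G_{k-3}-(1-\hat\lambda)G_k)/\hat\lambda$.

*Proof of Theorem 12.* By Lemmas 5 and 1, it suffices to show that the calibration is eventually $t^{-1/5}$-accurate. Let $s_-<s_+$ be the two largest sizes. Conditions 2 and 3 of Definition 3 are immediate.

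Let $f$ be the density of $(X_i,X_j)$, and put $H(x,z)=\int_{\min\{x,1\}}^1f(u,z)\,du$. Let $Z$ have survival function $H(x,1)/H(0,1)$. Its density is bounded above and below. The density of $V_j$ at $v$, restricted to the event $Q_i>p$, is
$$N(p,v)=\sum_{s\ge v}\frac{\pi\{s\}}s\,H\Big(\frac{y_i(p)}s,\frac vs\Big).$$
Thus $G(p\mid q):=N(p,y_j(q))/N(0,y_j(q))$ is the probability that $Q_i>p$ given $Q_j=q$. By Lemma 2, $G_l(p)$ is within $2\xi/h=\tilde O(h)$ of the average of $G(p\mid q)$ over the strip $(l-1)h<q\le lh$.

By (2), both $y_i$ and $y_j$ are $O(1)$-Lipschitz. Let $q^*=R_j(s_-)\in[c,1-c]$. The formula for $N$ shows that $G(p\mid\cdot)$ is $O(1)$-Lipschitz on $(q^*,1]$ and on $(q^*-c,q^*]$, uniformly in $p$. Writing $U(p)$ for its right limit at $q^*$, the formula also gives
$$G(p\mid1)=K_{s_+}(p),\qquad G(p\mid q^*)=(1-\lambda)U(p)+\lambda K_{s_-}(p),\tag{8}$$
where $\lambda=\pi\{s_-\}H(0,1)/(s_-N(0,s_-))\ge c$. In particular, $\hat K_+=K_{s_+}+\tilde O(h)$.

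Let $p^*$ be the first grid point at or above $R_i(s_-)$. Then $K_{s_-}(p^*)=0$ and $U(p^*)\ge c$. So $G(p^*\mid\cdot)$ has a jump of constant size at $q^*$.

Let strip $k^*$ contain $q^*$. The test in Step 2 succeeds at $k^*+1$ and fails at every index from $k^*+3$ on. Hence strips $k$ and $k-3$ lie on opposite sides of $q^*$, within $O(h)$ of it. By (8),
$$G_k=U+\tilde O(h),\qquad G_{k-3}=(1-\lambda)G_k+\lambda K_{s_-}+\tilde O(h).$$
Every ratio in Step 3 is therefore at least $1-\lambda-\tilde O(h)$, and the ratio at $p^*$ is $1-\lambda+\tilde O(h)$. Thus $\hat\lambda=\lambda+\tilde O(h)$ and $\hat K_-=K_{s_-}+\tilde O(h)$. These errors are eventually below $t^{-1/5}$. ∎

## 6 Conclusion

For independent regular tastes, any persistent variation in a hidden common size lets comparisons between single items asymptotically match full cardinal information. For correlated regular tastes, graded sizes have the same effect.

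Our guarantees are asymptotic. The exponents are not optimized, and the constants deteriorate as the variation shrinks. We also use regularity at both ends of the taste range: positivity at $1$ separates the sizes, and regularity at $0$ converts ranks into values. It remains open to find the optimal rates, to weaken these assumptions, and to determine what is possible with bounded memory.

# Appendix

## A Proofs Missing from Section 3

### A.1 Proof of Lemma 1

Let $A^*$ be the ideal allocation at time $T$, and let $W_T=\sum_{t\le T}s_t\ge\sigma T$. Put $\mu_{ij}=\mathbb E[\beta_iX_i\,\mathbb I[j\text{ wins}]]$. By (1), $\mu_{ii}=1$. For $j\ne i$ we have $\mu_{ij}<\mu_{jj}=1$, because almost surely $\beta_iX_i<\beta_jX_j$ whenever $j$ wins.

Since $s_t$ is chosen before $X_t$, the variables $s_t(\beta_iX_{i,t}\mathbb I[j\text{ wins item }t]-\mu_{ij})$ are bounded martingale differences. By Azuma's inequality and Borel–Cantelli, eventually
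$$\beta_iv_i(A_j^*)=\mu_{ij}W_T+O(\sqrt{T\ln T}).\tag{9}$$
The algorithm's allocation $A$ therefore satisfies $\beta_iv_i(A_j)=\mu_{ij}W_T+O(T^{1-\omega})$, and is eventually EF.

The allocation $A^*$ maximizes the $\beta$-weighted sum of utilities. So for any allocation $B$,
$$\prod_i(\beta_iv_i(B_i))^{1/n}\le\frac1n\sum_i\beta_iv_i(B_i)\le\frac1n\sum_i\beta_iv_i(A_i^*)=W_T+O(\sqrt{T\ln T}).$$
For $B=A$, the left side is at least $W_T-O(T^{1-\omega})$. This gives the Nash welfare bound. ∎

### A.2 Proof of Lemma 2

Fix $x,x'$. Subtract from each indicator $\mathbb I[v_{i,\tau}>x,\ v_{j,\tau}>x']$ its conditional expectation given $s_\tau$ and the history. This gives bounded martingale differences. The conditional expectations average, over $\tau\le t$, to $\Pr[V_i>x,V_j>x']$.

Apply Azuma's inequality, a union bound over $(x,x')\in\mathcal P^2$, and Borel–Cantelli. Eventually, the empirical and auxiliary joint survival functions differ by $O(\sqrt{\ln t/t})$ on the grid. Both functions are monotone, and the auxiliary one is $O(1)$-Lipschitz by (2). So the bound holds everywhere.

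Taking $x'=0$ gives $|\hat q_{i,\tau}-R_i(v_{i,\tau})|=O(\sqrt{\ln t/t})$. Replacing $\hat q_{i,\tau}$ by $R_i(v_{i,\tau})$ in $\hat C_{ij}$, and likewise for $j$, shifts the thresholds by at most this amount. Since $C_{ij}$ is 1-Lipschitz in each argument, $\sup|\hat C_{ij}-C_{ij}|=O(\sqrt{\ln t/t})$ as well. Both errors are eventually below $\xi$. ∎

### A.3 Proof of Lemma 5

Let $\Delta_\tau$ be the gap between the two largest numbers $\beta_iX_{i,\tau}$. These gaps are i.i.d., and $\Pr[\Delta_\tau\le u]=O(u)$ because $D$ has a bounded density. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, eventually
$$\#\{\tau\le t:\Delta_\tau\le u\}=O(ut+\sqrt{t\ln t})\quad\text{for all }u\ge0.\tag{10}$$

Fix $t$, and let $s_{+,i}$ be the upper size in agent $i$'s calibration. Call an item $\tau\le t+1$ *oversized* if $s_\tau>s_{+,i}+2\sqrt\nu$ for some $i$. At most $n\nu t$ of the first $t$ items are oversized. By Lemma 4, all estimates are $O(1)$, and items that are not oversized have $\hat v_{i,\tau}=v_{i,\tau}/s_{+,i}+O(\sqrt\nu)$.

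**The multipliers.** Put $b_i^*=\beta_is_{+,i}\,t/W_t=\Theta(1)$. For an item that is not oversized,
$$b_i^*\hat v_{i,\tau}=\frac{ts_\tau}{W_t}\,\beta_iX_{i,\tau}+O(\sqrt\nu).\tag{11}$$
Assign each of the first $t$ items to a maximizer of $b_i^*\hat v_{i,\tau}$. Let $u_i$ be agent $i$'s total estimated value under this assignment, divided by $t$. By (10) and (11), the assignment differs from the ideal one on $O(t\sqrt\nu)$ items. So (9) gives $u_i=1/b_i^*+O(\sqrt\nu)$.

The vector $u$ is a subgradient at $b^*$ of the convex function $b\mapsto\frac1t\sum_\tau\max_ib_i\hat v_{i,\tau}$. By optimality, $(1/\hat b_i)_i$ is a subgradient at $\hat b$. Monotonicity of subgradients gives $\sum_i(1/\hat b_i-u_i)(\hat b_i-b_i^*)\ge0$. With $d=\max_i|\hat b_i-b_i^*|$, this implies
$$\sum_i\frac{(\hat b_i-b_i^*)^2}{\hat b_ib_i^*}\le O(\sqrt\nu)\,d.$$
For the maximizing index $i$, the left side is at least $d^2/(b_i^*(b_i^*+d))$. Hence $d=O(\sqrt\nu)$, and (11) holds with $\hat b$ in place of $b^*$.

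It follows that item $t+1$ can be a mistake only if $\Delta_{t+1}=O(\sqrt{\nu_t})$ or it is oversized on arrival.

**Counting mistakes.** Consider the block of times $L\le t<2L$, for large $L$. By (10) at time $2L$, there are $O(L\sqrt{\nu_L})$ mistakes of the first kind.

For the second kind, divide $[\sigma,1]$ into $O(1/\sqrt{\nu_L})$ intervals of length at most $\sqrt{\nu_{2L}}$. Suppose item $t+1$ is oversized for agent $i$. Every earlier item whose size lies in the same interval has size above $s_{+,i}+\nu_t$. By condition 3 of Definition 3, there are at most $t\nu_t\le2L\nu_L$ such items. So each interval contains at most $2L\nu_L+1$ items of this block that are oversized on arrival. The total is again $O(L\sqrt{\nu_L})$.

Summing $O(L^{1-\theta/2})$ over dyadic blocks proves the lemma. The finitely many initial rounds are absorbed for large $T$. ∎

## B Proofs Missing from Section 4

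### B.1 Proof of Theorem 6

We may take all sizes to be $1$. Fix a small $\zeta>0$. For $z\in(0,1]$, let $g_z$ be a smooth bijection of $[0,1]$ with positive derivative that is within $\zeta$ of $\mathbb I[\,\cdot>1-z]$ outside an interval of length $\zeta$.

Let $Y_t$ be i.i.d. uniform on $[0,1]^n$. Each choice of $(z_1,\dots,z_n)\in\{1/n,1\}^n$ gives independent regular tastes $X_{i,t}=g_{z_i}(Y_{i,t})$. All these instances have the same rankings. Using the same random bits, the algorithm returns the same allocation $A$ in each. If it had the claimed guarantee, then with high probability $A$ would be EF and $\alpha$-PO in all of them at once.

Write $\approx$ and $\lesssim$ for relations that hold up to an additive error which, with high probability, is an arbitrarily small multiple of $T$ when $\zeta$ is small. Let $H_i(z)=\{t\le T:Y_{i,t}>1-z\}$. Then $v_i(B)\approx|B\cap H_i(z_i)|$ for all bundles $B$ simultaneously.

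Envy-freeness when all $z_i=1$ gives $|A_i|\approx T/n$. Also,
$$\Big|\bigcup_iH_i(1/n)\Big|\approx\big(1-(1-1/n)^n\big)T\le3T/4.$$
So some agent $i$ has $|A_i\cap H_i(1/n)|\lesssim3T/(4n)$.

Take the instance with $z_i=1/n$ and all other $z_j=1$. Let $\lambda=(1-\frac1{4n})^{-1}<4/3$. Up to rounding, give agent $i$ exactly $3\lambda T/(4n)$ items of $H_i(1/n)$, and give each other agent $\lambda T/n$ items. This is feasible, because $|H_i(1/n)|\approx T/n$ and the counts sum to $T$. Since $\lambda>1/\alpha$, for small $\zeta$ every agent improves by a factor greater than $1/\alpha$. This is a contradiction. ∎

### B.2 Proof of Lemma 8

Work on $[0,\ell]$, where $\ell=\ln(1/z)\le\ln(2/\sigma)$. Put $W(u)=w(ze^u)$ and $\Psi(u)=\psi(ze^u)$. The variable $-\ln X_l$ has density $k(u)=e^{-u}f_l(e^{-u})$, which is Lipschitz with $k(0)=f_l(1)>0$. The required identity is $k*\Psi=W$, where $*$ denotes convolution on the half-line. Since $W(0)=0$, it suffices to solve the Volterra equation
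$$k(0)\Psi+k'*\Psi=W'.$$

Let $\chi=-k'/k(0)$, and let $M$ bound $|\chi|$. By induction, $|\chi^{*m}(u)|\le M^mu^{m-1}/(m-1)!$. Hence $\varrho=\sum_{m\ge1}\chi^{*m}$ is bounded by $Me^{M\ell}$ on $[0,\ell]$, and
$$\Psi=(W'+\varrho*W')/k(0)$$
solves the equation.

Extend $W'$ by zero to the left. The function $\varrho*W'$ is an integral of right translates of $W'$, with total absolute weight $O(1)$. Translating to the right increases neither the $L^1$ norm nor the variation on $(-\infty,\ell]$. This gives both bounds for $\Psi$ in terms of $W'$.

Finally, $W'(u)=\dot w(ze^u)$. The change of variable $s=ze^u$ preserves variation and changes $L^1$ norms by a constant factor. Changing $\psi$ at countably many points makes it left-continuous. ∎

### B.3 Proof of Lemma 10

Define $M_k$ and $N_k$ as in Algorithm 2, with $J$ in place of $\hat J$. By Lemma 9, their estimates have error $\tilde O(\delta/h)=\tilde O(h^2)$.

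For $0\le k\le1/h+1$, let $P_k(a)$ be $(a-(k-1)h)/h$, clipped to $[0,1]$. Then
$$M_k(p)=\int P_k(R_j(s))K_s(p)\,d\pi(s),\qquad N_k(p)=\int(P_k-P_{k+1})(R_j(s))K_s(p)\,d\pi(s).$$
The weight $P_k-P_{k+1}$ is a tent that is positive exactly when $|a-kh|<h$. The masses $N_k(0)$ sum to one.

**The chosen indices.** The indices that are not heavy have total mass $O(\eta)$. So $k_-$ exists and $M_{k_-}(0)\ge1-O(\eta)$. It follows that $k_+$ exists and $k_+\ge k_-$.

We also have $M_{k_++1}(0)=O(\eta)$. Indeed, the next heavy index $l>k_+$, if there is one, has $M_l(0)\le2\eta$, and the indices in between are not heavy.

**Condition 1.** Let $k\in\{k_-,k_+\}$. Let $\pi^k$ be $\pi$ reweighted by the $k$-th tent and normalized. Since $\hat N_k(0)\ge h\eta$,
$$\frac{\hat N_k(p)}{\hat N_k(0)}=\int K_s(p)\,d\pi^k(s)+\tilde O(\eta).$$

The ratio $(P_k-P_{k+1})/P_k$ is non-increasing where it is defined. So $\pi^k$ is stochastically dominated by the normalized reweighting of $\pi$ by $P_k\circ R_j$. Using $M_k(0)\ge\eta/2$ and (2),
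$$\pi^k(v,1]\le\frac{\pi(v,1]}{M_k(0)}=O\Big(\frac{r_j(v)}\eta\Big).$$
Let $s'$ and $s''$ be the least and greatest points in the support of $\pi^k$. Then $R_j(s'')-R_j(s')\le2h$. Integrating the last bound over $[s',s'']$ gives
$$\int(s-s')\,d\pi^k(s)=O(h/\eta)=O(\eta).$$

Let $s_\pm$ be the least point in the support of $\pi^{k_\pm}$. Since $K_s(p)$ is $O(1)$-Lipschitz in $s\in[\sigma,1]$, we obtain $\hat K_\pm=K_{s_\pm}+\tilde O(\eta)$. As $\eta=\Theta(t^{-1/36})$, this error is eventually below $\nu=t^{-1/40}$.

**Condition 3.** We have $\pi[s_+,1]\ge N_{k_+}(0)\ge h\eta/2\ge t^{-1/4}$. Next we show that $\pi(s_++\eta,1]=O(\eta)$, which implies the second bound.

- If $R_j(s_++\eta)\le(k_++1)h$, then (2) gives $c\eta\,\pi[s_++\eta,1]\le R_j(s_++\eta)-R_j(s_+)\le2h$.
- Otherwise, every size above $s_++\eta$ has $P_{k_++1}(R_j(s))=1$. These sizes have mass at most $M_{k_++1}(0)=O(\eta)$.

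**Condition 2.** The point $s_\pm$ is the least size with $R_j(s)>(k_\pm-1)h$. Hence $s_-\le s_+$, and $\pi[\sigma,s_-)\le1-M_{k_-}(0)=O(\eta)$. In particular, $\pi[s_-,1]\ge1/2$. All but $O(\eta)$ of the mass of $\pi$ lies in $[s_-,s_++\eta]$, so
$$\gamma\le\mathrm{Var}(\pi)\le(s_++\eta-s_-)^2+O(\eta).$$
Eventually $s_+-s_-\ge\sqrt\gamma/2$. ∎

## C Proofs Missing from Section 5

### C.1 Proof of Theorem 11(i)

Use the construction of Appendix B.1, but draw $Y_t$ from a regular distribution that converges weakly, as $\zeta\to0$, to the uniform distribution on the diagonal of the cube. For each fixed $z$, the sets $H_i(z)$ then coincide with $H(z):=H_1(z)$ up to negligible error, and $|H(z)|\approx zT$.

Choose $\omega>0$ with $n(1-\omega)>1/\alpha$, and let $z^{(k)}=\omega^{n-k}$ for $1\le k\le n$. In the instance where every agent uses $z^{(k)}$, envy-freeness forces $|A_k\cap H(z^{(k)})|\approx z^{(k)}T/n$.

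Now take the instance where agent $k$ uses $z^{(k)}$ for every $k$. Agent $k$'s utility is $\approx z^{(k)}T/n$. Giving her $H(z^{(k)})\setminus H(z^{(k-1)})$ instead, with $H(z^{(0)})=\emptyset$, yields at least $(1-\omega)z^{(k)}T$ up to negligible error. For small $\zeta$, every agent improves by a factor greater than $1/\alpha$. ∎

### C.2 Proof of Theorem 11(ii)

Let $-\ln S$ have density $c_0e^{-5a}(1-a)$ on $[0,1]$, where $c_0$ is the normalizing constant. Extend functions on the unit square by zero. If tastes have density $f$, then values have density
$$(\mathcal Kf)(v)=c_0\int_0^1e^{-3a}(1-a)f(e^av)\,da.$$

**Two instances with the same rankings.** In the first instance, $f=1$. Its value density is $P(\max\{v_1,v_2\})$, where
$$P(x)=c_0\int_0^{\min\{1,\ln(1/x)\}}e^{-3a}(1-a)\,da.$$
The function $P$ is positive on $[0,1)$, is constant on $[0,1/e]$, vanishes at $1$, and has a Lipschitz derivative.

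Let $u\not\equiv0$ be smooth, supported in $[1/8,1/4]$, with integral zero. For small $\zeta>0$, define an increasing bijection $g$ of $[0,1]$ by $(g^{-1})'=1+\zeta u$. Then $(g(V_1),V_2)$ has density $\mathcal K1+\zeta m$, where $m(v)=u(v_1)P(v_2)$. We show that this density also arises from regular tastes. Define
$$(\mathcal E\phi)(v)=\int_0^\infty e^{-3a}\phi(e^av)\,da,\qquad(\mathcal L\phi)(v)=\int_0^1e^{-3a}\phi(e^av)\,da.$$
The operator $\mathcal E\mathcal L$ has kernel $e^{-3a}\min\{a,1\}$, so $\mathcal K=c_0\mathcal E(I-\mathcal L)$. The function $\tilde m=3m-v\cdot\nabla m$ is Lipschitz on the square. Since $m$ vanishes when $\max\{v_1,v_2\}=1$, integration by parts gives $\mathcal E\tilde m=m$.

In $\mathcal L\phi$, the effective upper limit of integration is $\min\{1,\ln(1/\max\{v_1,v_2\})\}$, a Lipschitz function of $v$. Therefore, on the square,
$$\|\mathcal L\phi\|_\infty\le\tfrac13\|\phi\|_\infty,\qquad\mathrm{Lip}(\mathcal L\phi)\le\tfrac12\mathrm{Lip}(\phi)+O(\|\phi\|_\infty).$$
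Hence $\phi=c_0^{-1}\sum_{k\ge0}\mathcal L^k\tilde m$ converges in the Lipschitz norm and satisfies $\mathcal K\phi=m$. Since $\mathcal K$ preserves integrals, $\int\phi=0$. For small $\zeta$, the function $1+\zeta\phi$ is a regular density, and it defines the second instance. We couple the instances so that their value vectors are $(V_1,V_2)$ and $(g(V_1),V_2)$. They then have the same rankings.

**No allocation serves both.** Suppose that no $\varepsilon_0>0$ works. Then there are samples whose empirical distributions converge to the law of $V$, together with allocations that are EF and $(1-\varepsilon)$-PO in both instances, with $\varepsilon\to0$. Along a subsequence, the empirical measures of the two bundles, normalized by the total number of items, converge weakly to measures $\mu_1,\mu_2$. Their sum is the law of $V$.

This limiting division is EF in both instances. In neither instance can another division give both agents strictly more. Such a division could be approximated by a partition into finitely many rectangles, which would improve the late allocations of the sequence by a fixed factor greater than one.

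By the separating hyperplane theorem, in each instance the division maximizes a nonzero, nonnegative weighted sum of utilities. Envy-freeness gives both agents positive utility, so both weights are positive. Therefore, for some $\lambda,\lambda'>0$, agent 1's share equals both $\{v_2<\lambda v_1\}$ and $\{v_2<\lambda'g(v_1)\}$, up to null sets. The value density is positive on the open square and $g$ is the identity near zero, so $\lambda=\lambda'$.

In the first instance, agent 2's total value is $\mathbb E[S]/2$. If $\lambda\ge1$, her value for her own share is $\mathbb E[S]/(3\lambda)$. Envy-freeness thus gives $\lambda\le4/3$. Both boundary curves then stay inside the square for $v_1\le1/4$, which forces $g(v_1)=v_1$ there. This contradicts $u\not\equiv0$. ∎
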